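\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sP}{\mathrm{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sums of squares from data points:\\
a short proof of the theorems of Despr\'es and Herda}
\author{Claude}
\date{Autonomous unpublished manuscript}

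\begin{document}
\maketitle

\begin{abstract}
Despr\'es and Herda recover a sum of squares decomposition of a polynomial from
its values at interpolation points by minimizing a convex function $G$. We give
a short, self-contained proof of their main results. One matrix identity yields
the gradient, the convexity and the strict convexity of $G$. Substituting a sum
of squares into the linear part of $G$ yields coercivity on the whole domain at
once, with no analysis of the asymptotic cone. On a segment, an induction on the
degree replaces the appeal to the Markov--Luk\'acs theorem. We also show that the
sum of squares hypothesis used in several variables is necessary.
\end{abstract}

\section{Introduction}

This note is motivated by the method of positive interpolation introduced by
Despr\'es and Herda in \cite{DH}. In scientific computing a polynomial is often
known through finitely many values, while its sign has to be controlled on a
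whole cell. A weighted sum of squares (SOS) matching these values gives such a
control. In \cite{DH} it is read off the minimizer of an explicit convex function
$G$, and the central theoretical question is whether this minimizer exists. The
case of the hypercube is pursued in \cite{D}.

Related constructions are known in optimization and in spectral estimation. The
description of weighted SOS cones by matrices, with its logarithmic barrier, is
due to Nesterov \cite{N}; see \cite{PY} for its use with interpolation data and
\cite{DP} for the resulting certificates. A dual function of the same shape as
$G$ appears in the work of Ferrante, Pavon and Ramponi \cite{FPR} on the
approximation of spectral densities.

Let $\sP^n$ be the space of real polynomials in $d\geq1$ variables of degree at
most $n$. Fix $n\geq 1$ and put $r_*=\dim\sP^n$. Nonzero weights
$g_1,\dots,g_{j_*}\in\sP^n$ define the set
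$\KK=\{\bx\in\RR^d \mid g_j(\bx)\geq0 \text{ for all } j\}$. We write $\Sigma$
for the set of finite sums
\begin{equation}\label{e:sos}
\sum_i\sum_{j=1}^{j_*} g_j\,q_{ij}^2,\qquad q_{ij}\in\sP^{n_j},\qquad
n_j=\lfloor (n-\deg g_j)/2\rfloor .
\end{equation}
Its elements belong to $\sP^n$ and are non-negative on $\KK$. The points
$\bx_1,\dots,\bx_{r_*}$ are assumed unisolvent, meaning that
$f\mapsto(f(\bx_r))_r$ is a bijection from $\sP^n$ onto $\RR^{r_*}$.

\begin{problem}[Positive interpolation]\label{p:main}
Given the values $y_r=p(\bx_r)$ of some $p\in\sP^n$, construct iteratively a
representation of $p$ in the form \eqref{e:sos}.
\end{problem}

Let $\bw_j$ be a column vector listing a basis of $\sP^{n_j}$, for instance the
monomials, and set
\[
B=\diag\big(g_1\bw_1\bw_1^t,\dots,g_{j_*}\bw_{j_*}\bw_{j_*}^t\big),\qquad
B_r=B(\bx_r),\qquad p_B=\tr B .
\]
The symmetric matrix $B$ has entries in $\sP^n$ and size
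$N=\sum_j\dim\sP^{n_j}$. (The equality $N=r_*$, which is part of the setting of
\cite{DH}, will not be needed.) If $\bW\in\RR^N$ lists the coefficients of
$q_1,\dots,q_{j_*}$ in these bases, then
$\langle B\bW,\bW\rangle=\sum_j g_jq_j^2$. Hence $\Sigma$ is the set of finite
sums $\sum_i\langle B\bW_i,\bW_i\rangle$. Finally let
\[
M(\lambda)=I+\sum_{r=1}^{r_*}\lambda_rB_r,\qquad
\cD=\{\lambda\in\RR^{r_*}\mid M(\lambda)\succ0\},
\]
and define
\begin{equation}\label{e:G}
G(\lambda)=\tr M(\lambda)^{-1}+\sum_{r=1}^{r_*}\lambda_ry_r
\quad\text{if }\lambda\in\cD,\qquad G(\lambda)=+\infty\quad\text{otherwise.}
\end{equation}
We call $G$ coercive if $G(\lambda)\to+\infty$ as $\|\lambda\|\to\infty$. The next
three statements are the main results of \cite{DH}, where they carry the same
numbers.

\begin{theorem}\label{t:main}
Let $p\in\sP^n$.
\begin{enumerate}
\item The set $\cD$ is open, convex and non-empty. The function $G$ is proper,
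closed and convex, it is $C^\infty$ in $\cD$, and $G(\lambda)\to+\infty$ when
$\lambda$ approaches a point of $\partial\cD$.
\item For $\lambda\in\cD$ and $1\leq i\leq N$, let $(q_{ij}[\lambda])_j$ be the
polynomials whose coefficients form the $i$th column of $M(\lambda)^{-1}$, and let
$p[\lambda]=\sum_{i,j}g_j\,q_{ij}[\lambda]^2\in\Sigma$. Then
\begin{equation}\label{e:grad}
\frac{\partial G}{\partial\lambda_r}(\lambda)=y_r-p[\lambda](\bx_r),
\qquad 1\leq r\leq r_* .
\end{equation}
In particular $p=p[\lambda_*]$ at every critical point $\lambda_*\in\cD$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Existence of the critical point]\label{t:exist}
\leavevmode
\begin{enumerate}
\item Let the matrices $B_r$ be linearly independent and let $p\in\Sigma$. For
every $\eps>0$, the function $G^\eps$ built from the values of
$p^\eps=p+\eps p_B$ is strictly convex in $\cD$, is coercive, and has exactly one
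critical point.
\item Let $d=1$ and $\KK=[0,1]$, with the weights
\begin{equation}\label{e:weights}
(g_1,g_2)=\big(1,\,x(1-x)\big)\ \text{ for even }n,\qquad
(g_1,g_2)=(x,\,1-x)\ \text{ for odd }n.
\end{equation}
Then the $B_r$ are linearly independent. If $p\in\sP^n$ is positive on $[0,1]$,
then $G$ itself is strictly convex in $\cD$, is coercive, and has exactly one
critical point.
\end{enumerate}
\end{theorem}

\begin{corollary}[Solution of Problem \ref{p:main}]\label{c:descent}
In the two cases of Theorem \ref{t:exist}, gradient descent on $G^\eps$
(respectively $G$), started at $0$ with a small enough constant step, converges
to the minimizer. The polynomials $q_{ij}$ attached to the iterates converge to a
representation \eqref{e:sos} of $p^\eps$ (respectively $p$).
\end{corollary}

\begin{remark}
Any segment reduces to $[0,1]$ by an affine change of variable, since the bases
$\bw_j$ are arbitrary. The hypothesis $p\in\Sigma$ in item 1 is the one made in
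the abstract of \cite{DH} and in the proof \cite[Proposition 3.9]{DH}, although
the wording of \cite[Theorem 1.3]{DH} mentions only $p\geq0$ on $\KK$. With that
weaker hypothesis the statement is false, whatever the small perturbation; see
Appendix \ref{s:app}.
\end{remark}

The proof of coercivity in \cite{DH} identifies the asymptotic cone of $\cD$,
relates it to $\Sigma$ through a generalized Farkas theorem, bounds $G^\eps$ along
the rays of the cone, and passes from rays to the whole domain by contradiction
and compactness. The univariate case relies in addition on the Markov--Luk\'acs
theorem and on a computation with Hankel matrices. All these steps are removed
here. We keep from \cite[Lemma 3.7]{DH} the polynomial $p_B$ and the bound of a
norm by a trace. The simplification comes from applying this bound to
$M(\lambda)$, which is positive on all of $\cD$, instead of $M(\lambda)-I$, which
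is positive semidefinite only on the asymptotic cone.

The individual devices are classical. Completing a square is the usual way to see
that matrix inversion is convex. Bounding a dual function by means of a feasible
point is the mechanism behind Slater's condition, and it is used for moment
problems in \cite[Lemma 5]{GL}. The induction of Section \ref{s:segment} adapts to
a segment the idea of creating a root at a minimum point and dividing it out,
which underlies Schweighofer's algorithm on the real line \cite[Section 3]{MSS}.
No result from these references is assumed below.

The note is organized as follows. Section \ref{s:convex} proves Theorem
\ref{t:main}. Sections \ref{s:coercive} and \ref{s:segment} prove the two items of
Theorem \ref{t:exist}, and Section \ref{s:descent} proves the corollary. Appendix
\ref{s:app}, which the proofs do not use, concerns the hypothesis $p\in\Sigma$.

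\section{Convexity and gradient of $G$ (Proof of Theorem \ref{t:main})}
\label{s:convex}

\subsection{The domain}
The set $\cD$ contains $0$. It is open and convex, being the preimage of the
positive definite cone under an affine map. In $\cD$ the function $G$ is rational
without poles, hence smooth. Near a point of $\partial\cD$ the smallest eigenvalue
of $M(\lambda)$ tends to $0$, so $G(\lambda)\to+\infty$. Thus $G$ is continuous as
a map from $\RR^{r_*}$ to $(-\infty,+\infty]$. In particular it is closed (its
sublevel sets are closed), and it is proper since $G(0)=N$.

\subsection{An exact expansion}
Take $\lambda,\mu\in\cD$, and put $U=M(\lambda)^{-1}$ and $E=M(\mu)^{-1}-U$. Then
\[
E\,M(\mu)\,E=M(\mu)^{-1}-2U+UM(\mu)U=E+U\big(M(\mu)-M(\lambda)\big)U .
\]
Since $p[\lambda]=\tr(UBU)$, taking traces gives
\begin{equation}\label{e:expansion}
G(\mu)=G(\lambda)+\sum_{r=1}^{r_*}(\mu_r-\lambda_r)\big(y_r-p[\lambda](\bx_r)\big)
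+\tr\big(E\,M(\mu)\,E\big).
\end{equation}
The last term is $O(\|\mu-\lambda\|^2)$ as $\mu\to\lambda$, which proves
\eqref{e:grad}. It is non-negative because $E$ is symmetric and $M(\mu)\succ0$, so
$G$ lies above its tangent planes and is convex. At a critical point $\lambda_*$
the polynomials $p$ and $p[\lambda_*]$ agree at every $\bx_r$, so they are equal by
unisolvence. Theorem \ref{t:main} is proved.

\section{A global lower bound (Proof of Theorem \ref{t:exist} Item 1)}
\label{s:coercive}

Item 1 is the following proposition applied to $p^\eps$.

\begin{proposition}\label{p:coercive}
Let the $B_r$ be linearly independent, and suppose that $p-\eps p_B\in\Sigma$ for
some $\eps>0$. Then $G$ is strictly convex in $\cD$, is coercive, and has exactly
one critical point.
\end{proposition}

\begin{proof}
Write $p=\eps\tr B+\sum_i\langle B\bW_i,\bW_i\rangle$ and insert the values
$y_r=p(\bx_r)$ in \eqref{e:G}. As $\sum_r\lambda_rB_r=M(\lambda)-I$, we find for
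$\lambda\in\cD$
\begin{equation}\label{e:key}
G(\lambda)+C=\tr M(\lambda)^{-1}+\eps\tr M(\lambda)
+\sum_i\langle M(\lambda)\bW_i,\bW_i\rangle\ \geq\ \eps\,\|M(\lambda)\| ,
\end{equation}
where $C=\eps N+\sum_i\|\bW_i\|^2$ and $\|M(\lambda)\|$ is the spectral norm. The
affine map $M$ is injective by assumption, so $\|M(\lambda)\|\to\infty$ as
$\|\lambda\|\to\infty$. Hence $G$ is coercive. Being closed, it attains its minimum
at a point of the open set $\cD$, and this point is critical.

Injectivity of $M$ also gives $E\neq0$ in \eqref{e:expansion} whenever
$\mu\neq\lambda$. The last term there is then positive, so $G$ is strictly convex
and the critical point is unique.
\end{proof}

\section{The case of a segment (Proof of Theorem \ref{t:exist} Item 2)}
\label{s:segment}

We check the two hypotheses of Proposition \ref{p:coercive} for the weights
\eqref{e:weights}.

\subsection{Linear independence}\label{s:indep}
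The relation $\sum_r\mu_rB_r=0$ says that the linear form
$f\mapsto\sum_r\mu_rf(\bx_r)$ vanishes on the entries of $B$, hence on their span
$\sum_jg_j\sP^{2n_j}$. This span is all of $\sP^n$: for even $n$ its first term is
$\sP^n$, and for odd $n$ it is $x\sP^{n-1}+(1-x)\sP^{n-1}=\sP^n$. Unisolvence then
gives $\mu=0$.

\subsection{Existence of a sum of squares}
The Markov--Luk\'acs theorem \cite[Theorem 1.21.1]{S} provides a representation
with two squares. The number of squares plays no role in \eqref{e:key}, so an
easier statement is enough.

\begin{lemma}\label{l:segment}
Every $f\in\sP^n$ which is non-negative on $[0,1]$ belongs to $\Sigma$.
\end{lemma}

\begin{proof}
For $m\geq0$, let $\Sigma_m$ be the set of finite sums of terms
\[
x^a(1-x)^b\,q^2,\qquad q\in\sP^k,\qquad a,b,k\geq0 \text{ integers with } a+b+2k=m .
\]
Even powers of $x$ and $1-x$ can be moved into $q^2$, so one may require
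$a,b\in\{0,1\}$. For $m=n$, parity then leaves exactly the weights
\eqref{e:weights}, and so $\Sigma_n=\Sigma$.

We show by induction on $m$ that $\Sigma_m$ contains every $f\in\sP^m$ with $f\geq0$
on $[0,1]$. For a constant $c\geq0$, expand $c=c\,(x+(1-x))^m$. This covers $m=0$.
If $f$ is not constant, let $z$ be a minimum point of $f$ in $[0,1]$. Since
$f'(z)=0$ when $z$ is interior, we can write
\[
f=f(z)+h\tilde f,\qquad
h=\begin{cases} x&\text{if } z=0,\\ 1-x&\text{if } z=1,\\
(x-z)^2&\text{if } 0<z<1.\end{cases}
\]
The polynomial $\tilde f\in\sP^{m-\deg h}$ is non-negative on
$[0,1]\setminus\{z\}$, hence on $[0,1]$. By induction
$\tilde f\in\Sigma_{m-\deg h}$, so $h\tilde f\in\Sigma_m$. Adding the constant
$f(z)\geq0$ gives $f\in\Sigma_m$.
\end{proof}

If $p>0$ on $[0,1]$, then $p-\eps p_B\geq0$ on $[0,1]$ for some $\eps>0$. By Lemma
\ref{l:segment} this polynomial lies in $\Sigma$, and Proposition \ref{p:coercive}
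applies. Theorem \ref{t:exist} is proved.

\section{A descent algorithm (Proof of Corollary \ref{c:descent})}
\label{s:descent}

Write $G$ for the function considered in either case, and $\lambda_*$ for its
minimizer. The iteration is
\[
\lambda^{m+1}=\lambda^m-\tau\nabla G(\lambda^m),\qquad\lambda^0=0,
\]
and the argument is the standard one. The set $S=\{G\leq G(0)\}$ is a compact
subset of $\cD$, so its closed $\rho$-neighborhood $S_\rho$ lies in $\cD$ for some
$\rho\in(0,1]$. Let $L>0$ bound $\|\nabla G\|$ and $\|\nabla^2G\|$ on $S_\rho$, and
take $0<\tau\leq\rho/L$. If $\lambda^m\in S$, then the segment
$[\lambda^m,\lambda^{m+1}]$ lies in $S_\rho$ and Taylor's formula gives
\[
G(\lambda^{m+1})\leq G(\lambda^m)-\tfrac{\tau}{2}\,\|\nabla G(\lambda^m)\|^2 .
\]
So the iterates stay in $S$, and $\nabla G(\lambda^m)\to0$ since $G$ is bounded
below. Every cluster point is critical, whence $\lambda^m\to\lambda_*$. By
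continuity $q_{ij}[\lambda^m]\to q_{ij}[\lambda_*]$, and these limits form the
required representation by Theorem \ref{t:main}.

\section{Concluding remarks}

The same arguments describe exactly the two hypotheses of Proposition
\ref{p:coercive}.

\noindent$\bullet$ The condition $p-\eps p_B\in\Sigma$ for some $\eps>0$ is also
necessary for a critical point $\lambda_*$ to exist. Indeed
$p=\tr\big(BM(\lambda_*)^{-2}\big)$, and for small $\eps$ the matrix
$M(\lambda_*)^{-2}-\eps I$ is positive semidefinite, hence of the form
$\sum_i\bW_i\bW_i^t$.

\noindent$\bullet$ The linear independence of the $B_r$ in several variables is
listed in \cite{DH} as a subject for further study. By unisolvence, every linear
form on $\sP^n$ is $f\mapsto\sum_r\mu_rf(\bx_r)$ for a unique $\mu$. The argument of
Section \ref{s:indep} therefore shows, in any dimension, that the $B_r$ are
independent if and only if $\sum_jg_j\sP^{2n_j}=\sP^n$. (This sum is the ambient
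space used in \cite{PY}.) The condition does not involve the points $\bx_r$. It
holds for the weights chosen in \cite{DH} on the triangle, which include $1$ for
even $n$ and the three barycentric coordinates for odd $n$.

\appendix
\section{The sum of squares hypothesis in several variables}\label{s:app}

Positivity of $p$ on $\KK$ does not suffice in item 1 of Theorem \ref{t:exist}.

\begin{example}
Take $d=n=2$ and the weights $1$, $X_1$, $X_2$, $1-X_1-X_2$. Then $\KK$ is a
triangle and $N=3+1+1+1=r_*$. The $B_r$ are independent, because the entries of
the first block of $B$ span $\sP^2$. An element of $\Sigma$ is an affine function
plus a sum of squares of affine functions, so it is convex. The polynomial
$p=2-X_1^2$ is positive on $\KK$, and no element of $\sP^2$ close to it is convex.
By Theorem \ref{t:main}, no sufficiently small perturbation of its data produces a
critical point.
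\end{example}

When the interpolation points lie in $\KK$, as in \cite[Proposition 3.9]{DH}, no
weakening of the hypothesis $p\in\Sigma$ is possible.

\begin{proposition}
Let $\bx_r\in\KK$ for all $r$. Suppose that $p_m\to p$ in $\sP^n$ and that the
function \eqref{e:G} built from each $p_m$ has a critical point. Then $p\in\Sigma$.
\end{proposition}

\begin{proof}
This amounts to the known closedness of $\Sigma$ \cite[Proposition 6.1]{PY}, and
we recall the argument. By Theorem \ref{t:main},
$p_m=\sum_{i=1}^N\langle B\bW_i^m,\bW_i^m\rangle$ for some vectors $\bW_i^m$. Each
$B_r$ is positive semidefinite, so it vanishes on the kernel of $A=\sum_rB_r$.
Projecting the $\bW_i^m$ orthogonally onto $(\ker A)^\perp$ thus changes no value
$p_m(\bx_r)$, and by unisolvence it does not change $p_m$. On that subspace $A$ is
positive definite, while
$\sum_i\langle A\bW_i^m,\bW_i^m\rangle=\sum_rp_m(\bx_r)$ is bounded. Along a
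subsequence the projected vectors converge to limits $\bW_i$, and
$p=\sum_i\langle B\bW_i,\bW_i\rangle$.
\end{proof}

\end{document}
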